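# Rightsizing Clusters for Time-Limited Tasks: An $O(\log^* m)$-Approximation for Two Resources and Nearly Logarithmic ETH-Hardness for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cold-start rightsizing for time-limited tasks, each task demands $D$ resources during an interval of a timeline with $T$ slots. The goal is to buy a minimum cost cluster, from $m$ node-types, that hosts all the tasks. Chakaravarthy et al. introduced the problem, gave an $O(D\cdot\min(m,T))$-approximation with an additive term of one node per type, and asked for a better ratio.

We give randomized algorithms whose ratios are independent of $T$ and of the number of tasks, and have no additive term. For two resources the ratio is $O(\log^* m)$, and it is $O(1/\epsilon)$ if capacities may be exceeded by a factor $1+\epsilon$. For three resources it is $O(\log m\,(\log\log m)^2)$. For every fixed $D$ it is polylogarithmic in $m$.

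We then show that the jump from two to three resources is unavoidable. For $D=3$, no constant ratio is achievable unless P = NP, and no ratio $o(\log m/(\log\log m)^4)$ is achievable under the Exponential Time Hypothesis (ETH). Both statements hold even if capacities may be doubled. Under randomized ETH, the best ratio for three resources, as a function of $m$, is therefore $\log m$ up to powers of $\log\log m$.

## I. Introduction

An edge or on-premise cluster is usually bought before its workload runs. The buyer chooses from a catalog of machines that differ in price and in resources such as CPU, memory and disk. Tasks that run at different times can reuse a machine, so the timeline matters as much as the demands.

**Cold-start Rightsizing for Time-Limited Tasks.** Chakaravarthy et al. [1] formalize this as the TL-Rightsizing problem, with $n$ tasks, $m$ node-types, $D$ resources and $T$ timeslots. Their algorithm has cost at most
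$$\mathrm{cost}(\mathcal B)+O(D\cdot\min(m,T))\cdot\mathrm{opt},$$
where $\mathrm{cost}(\mathcal B)$ is the price of one node of every type. This additive term can be far larger than opt. In applications $D$ is small: the real-world trace in [1] has $D=2$. The central question is thus how the ratio must grow with the size of the catalog when there are few resources.

**Prior Work.**

*Rightsizing:* For $T=1$ and fixed $D$, Patt-Shamir and Rawitz [2] obtain cost $(\ln 2D+1)\,\mathrm{opt}+O(\mathrm{cost}(\mathcal B))$. They remove the additive term when $m=O(\log n)$. Sandeep [3] shows that a ratio $\Omega(\log D)$ is necessary for large fixed $D$, unless P = NP.

*Task scheduling:* For $D=m=1$, constant ratios are known [4]. Minimizing the peak load of time-limited tasks on a fixed number of unrelated machines admits an approximation scheme [5], which Hwang [6] recently extended to an efficient scheme for several resources. These schemes are not polynomial in the number of machines.

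*Geometric covering:* Elbassioni, Gajjala and Ray [7] show that hitting boxes in $\mathbb R^3$ with given points is NP-hard to approximate within any constant. Writing a box as six inequalities transfers this to rightsizing with six resources. That encoding does not reach two or three resources.

**Our Contributions.** Unless stated otherwise, spans, demands, capacities and costs are arbitrary. Our algorithms always meet their cost bounds and run in expected polynomial time.

- For $D\le2$, we obtain the ratio $O(\log^* m)$, where $\log^*$ is the iterated logarithm. The ratio is $O(1/\epsilon)$ if capacities may be exceeded by a factor $1+\epsilon$. It is $O(1)$ if every task lasts one timeslot (Theorem 9).
- For every fixed $D\ge3$, we obtain the ratio $O((\log m)^{2D-5}(\log\log m)^2)$ (Theorem 12).
- For $D\ge3$, every constant ratio is NP-hard, and ETH excludes the ratio $o(\log m/(\log\log m)^4)$. This holds even when every task lasts one timeslot and the algorithm may double all capacities (Theorem 15).

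The algorithms rest on a rounding procedure whose error does not depend on the length of the timeline. The hardness proof shows that a third resource lets a workload overload precisely the nodes that were purchased.

## II. Problem Definition and Modeling

**Problem Definition [TL-Rightsizing].** Each of the $m$ node-types $B\in\mathcal B$ has a positive price $\mathrm{cost}(B)$ and positive capacities $\mathrm{cap}(B,d)$, for $d\in[1,D]$. Each task $u$ has nonnegative demands $\mathrm{dem}(u,d)$, not all zero, and a span of consecutive timeslots. We write $u\sim t$ if $u$ is active at slot $t$.

A solution buys any number of nodes of each type and places each task on one node for its whole span. No capacity may be exceeded at any slot. The minimum total price is denoted opt.

Numbers are written in binary, and we assume that the instance is feasible. As in [1], the timeline can be trimmed so that $T\le n$. We treat $m\ge16$ as an upper bound on the number of types, and $\log$ has base two.

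**Heights.** Define
$$h(u|B)=\max_d\frac{\mathrm{dem}(u,d)}{\mathrm{cap}(B,d)}.$$
Task $u$ *fits* $B$ if $h(u|B)\le1$. A type *dominates* another if none of its capacities is smaller. An *antichain* is a set of types in which none dominates another. We use two standard facts about intervals.

**Lemma 1.** *Tasks that fit $B$, and whose active heights sum to at most $H$ at every slot, can be placed on at most $4H+1$ nodes of type $B$.*

*Proof.* Treat heights as one-dimensional sizes. Run first-fit in order of starting slots, separately for heights at most $1/2$ and above $1/2$. When a node is opened, all earlier nodes of its class are more than half full at that slot. In the second class, so is the new node. The classes therefore use at most $2H+1$ and $2H$ nodes. ∎

**Lemma 2.** *Let the tasks of $G$ have weights in $[0,1]$, let $\ell(t)$ be their active weight at $t$, and let $\tau\ge1$. We can find $G'\subseteq G$ whose active weight $\ell'$ satisfies $\min(\tau,\ell(t))\le\ell'(t)\le4\tau$ for all $t$.*

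*Proof.* Take an inclusion-minimal $G'$ satisfying the lower bound. Each $u\in G'$ is then active at a slot $t_u$ with $\ell'(t_u)<\tau+1$. Fix $t$, and consider the tasks of $G'$ active at $t$ with $t_u\le t$. All of them are active at the latest of their slots $t_u$, so they weigh at most $\tau+1$. The case $t_u>t$ is symmetric. ∎

## III. Linear Programming Based Mapping

### A. Linear Programming

We use a variant of the program in [1], strengthened by constraint (2). A *fractional solution* consists of nonnegative values $\alpha_B$ and $x(u,B)$, with $x(u,B)=0$ unless $u$ fits $B$, such that

$$\sum_B x(u,B)=1\qquad\forall u,\tag{1}$$
$$x(u,B)\le\alpha_B\qquad\forall u,B,\tag{2}$$
$$\sum_{u\sim t}x(u,B)\,h(u|B)\le\alpha_B\qquad\forall B,t.\tag{3}$$

Its cost is $\mathrm{cost}(\alpha)=\sum_B\alpha_B\,\mathrm{cost}(B)$. The minimum is at most $D\cdot\mathrm{opt}$: take $\alpha_B$ to be $D$ times the number of $B$-type nodes in an optimal solution.

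A *pair* means $(u,B)$ with $x(u,B)>0$, and $x(u,B)$ is its *mass*. Two operations produce new fractional solutions.

**Restriction.** Suppose we delete some pairs, and keep only tasks that retain mass at least $1/\kappa$. Renormalizing $x$ gives a fractional solution with $\kappa\alpha$ in place of $\alpha$. In particular, we can color the pairs with $\kappa$ colors and let each task keep its heaviest color. This yields $\kappa$ instances of total fractional cost at most $\kappa^2\mathrm{cost}(\alpha)$. If the color depends only on the type, the total is at most $\kappa\,\mathrm{cost}(\alpha)$.

**Transfer.** We may move the mass of $(u,B)$ to a type $B'$ with $h(u|B')\le h(u|B)$. The new value of $\alpha_{B'}$ is the sum of the old $\alpha_B$ over all $B$ whose mass reaches $B'$.

### B. LP Rounding

Independent rounding incurs an error that grows with $T$. The next lemma avoids this. Its proof combines an exponential potential, as in Aspnes et al. [8], with filtering [9] and a recursive division of the timeline. Related divisions appear in [6] and [10].

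**Lemma 3.** *Suppose each task $u$ has a distribution $x(u,\cdot)$ over a set of pools, and weights $a(u,P)\in[0,1]$. Let $\omega\ge2$ bound both the number of pools and the number of simultaneously active tasks. In expected polynomial time, we can map each $u$ to a pool $\pi(u)$ in its support so that, for all $P$ and $t$,*
$$\sum_{u\sim t,\ \pi(u)=P}a(u,P)\ \le\ 13\sum_{u\sim t}x(u,P)\,a(u,P)+O(\log^2\omega).$$

*Proof.* **Grouping.** We build a tree of *cells*. A cell $J$ is a range of slots, some of which are *cuts*. Its group $G(J)$ consists of the tasks whose spans lie inside $J$ and contain a cut.

The root is the whole timeline, cut at the starting slot of one task. The children of $J$ are the maximal cut-free subranges of $J$ that contain a whole span. The cuts of a child $J'$ are the endpoints of tasks of $G(J)$ that lie in $J'$, together with the starting slot of one task inside $J'$. The groups are nonempty and partition the tasks.

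A task of $G(J)$ has at most one endpoint in $J'$. If it has one, it is active at one of the two slots adjacent to $J'$. Hence every cell has at most $2\omega+1$ cuts, and every group has at most $3\omega^2$ tasks.

A cell two or more levels below $J$ contains no endpoint of $G(J)$. Each task of $G(J)$ is thus active throughout such a cell or nowhere in it. We handle even and odd depths separately, processing ancestors first.

**Rounding one group.** Let $\tau=\lceil\ln(28\omega^3)\rceil$ and $\lambda=1/(32\tau)$. For the current group $G$ and each pool $P$, apply Lemma 2 with weights $x(u,P)a(u,P)$ to obtain $G_P\subseteq G$. Let $\ell_P(t)$ and $\ell'_P(t)$ be the active weights of $G$ and $G_P$. After rounding, let $X'_P(t)$ and $X''_P(t)$ be the loads that $G_P$ and $G\setminus G_P$ put on $P$.

Define the *debt* $z_P(t)$ as the sum of $X'_P(t)-8\ell'_P(t)$ over the groups of this parity processed so far. By the grouping property, the debt is constant on the current cell. Write $p_P=\exp(\lambda z_P)$ for this constant value.

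Set $c(u,P)=p_P\,a(u,P)$ if $u\in G_P$, and $c(u,P)=0$ otherwise. Independently for each $u\in G$, sample $\pi(u)$ from $x(u,\cdot)$, conditioned on $c(u,\pi(u))$ being at most twice its mean. Every outcome satisfies
$$\sum_Pp_PX'_P(t)\le2\sum_Pp_P\,\ell'_P(t).\tag{4}$$

By Markov's inequality, the conditioning at most doubles each probability. A sum of independent $[0,1]$ variables with mean $\mu$ exceeds $2\mu+\tau$ with probability at most $\exp(-\tau)$. The group has at most $7\omega^2$ distinct active sets. So with probability at least $1/2$, for all $P$ and $t$,
$$X'_P(t)\le4\ell'_P(t)+\tau\le17\tau,\qquad X''_P(t)\le4\ell_P(t)+\tau.$$
We resample until this holds. If $X''_P(t)>0$, then $\ell'_P(t)<\ell_P(t)$, which forces $\ell_P(t)\ge\tau$. Hence $X''_P(t)\le5\ell_P(t)$ always.

**Bounding the debt.** Both $\lambda X'_P(t)$ and $8\lambda\ell'_P(t)$ lie in $[0,1]$. For $y,y'\in[0,1]$ we have $\exp(y-y')\le1+2y-y'/2$. By (4), processing $G$ changes $\sum_P\exp(\lambda z_P(t))$ by at most
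$$\lambda\sum_Pp_P\big(2X'_P(t)-4\ell'_P(t)\big)\le0.$$
The sum is initially at most $\omega$, so every debt stays at most $32\tau\ln\omega$. The lemma follows by adding the bounds on $X'$ and $X''$ over both parities. ∎

**Lemma 4.** *For any $D$, a fractional solution can be rounded using $O(\alpha_B+\log^2m)$ nodes of each type with $\alpha_B>0$, and no other nodes.*

*Proof.* Call $\alpha_B/h(u|B)$ the *room* of a pair. By (3), at any slot the active pairs of room at most $R$ have total mass at most $mR$. Let $B_u$ be a type giving $u$ its largest room, and let $k_0=\lceil4\log m\rceil$.

For the tasks whose largest room is below $2^{k_0}$, apply Lemma 3 with weights $h$ and $\omega=m2^{k_0}$. The error is $O(\log^2m)$.

For $k\ge k_0$, consider the tasks whose largest room lies in $[2^k,2^{k+1})$. At most $m2^{k+1}$ of them are active at once. Move their pairs of room below $2^{k/2}/m$ to $B_u$. At any slot this moves mass at most $2^{k/2}$, so it adds at most $2^{-k/2}\alpha_B$ to the fractional load of any $B$.

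All pairs of this class now have $h(u|B)\le m2^{-k/2}\alpha_B$. Lemma 3, with heights divided by this bound, gives error $O(k^2m2^{-k/2})\alpha_B$. The added loads and the errors sum over $k\ge k_0$ to $O(\alpha_B)$. Lemma 1 completes the proof. ∎

## IV. Algorithm for Two Resources

Throughout this section $D=2$. Small and large heights need different arguments.

### A. Small Heights

**Lemma 5.** *Let $0<\epsilon\le1$. If every pair has height at most $1/(1+\epsilon)$, we can find a solution of cost $O(\mathrm{cost}(\alpha)/\epsilon)$.*

*Proof.* Color each pair by a resource attaining its height. By restriction and symmetry, assume that this is always the first resource. Define the *size* of a task and the *grades* of tasks and types by
$$\mathrm{size}(u)=\mathrm{dem}(u,1),\qquad g(u)=\frac{\mathrm{dem}(u,2)}{\mathrm{dem}(u,1)},\qquad g(B)=\frac{\mathrm{cap}(B,2)}{\mathrm{cap}(B,1)}.$$

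Let $q=\lceil1/\epsilon\rceil$, and color the types by $\lfloor q\log\mathrm{cap}(B,1)\rfloor\bmod q$. This loses a factor $q$, and all other losses will be constant. Within one color, after a change of units, each type has a *layer* $j$ with $2^j\le\mathrm{cap}(B,1)<(1+\epsilon)2^j$.

Call a type $B$ of layer $j$ *suitable* for $u$ if $g(B)\ge g(u)$ and $2^j\ge\mathrm{size}(u)$. In that case $h(u|B)\le\mathrm{size}(u)/2^j$. In every pair $(u,B)$, the type $B$ is suitable for $u$.

Arrange the types of each layer on $[0,\infty)$ by decreasing grade. Give $B$ a segment of length $\alpha_B$, and spread $x(u,B)$ uniformly over it. By (3), a stretch of length $\ell$ in layer $j$ carries fractional size at most $2\ell\cdot2^j$ at any slot. Call $[0,1)$ the *head* of the layer.

**Tasks with at least half their mass in heads.** Let $j_u$ be the smallest $j$ such that $u$ has mass at least $1/4$ in the heads of layers $\le j$. Then $\mathrm{size}(u)\le2^{j_u}$, and $u$ has mass at least $1/4$ in layers $\ge j_u$.

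We seek a set of types containing, for every $u$, a type of layer at least $j_u$ and grade at least $g(u)$. By (2), $4\alpha$ is a fractional solution to this covering problem. Discard requirements implied by others, and sort the rest by increasing $j_u$. Their grades then decrease, so each type satisfies a consecutive run of them. The covering matrix is therefore totally unimodular, and we obtain a cover of cost at most $4\,\mathrm{cost}(\alpha)$.

Map each task to a type that covers it. A task mapped to layer $j$ has mass at least $1/4$ in the heads of layers $\le j$. The active size on a chosen type is thus at most $4\sum_{j'\le j}2\cdot2^{j'}=16\cdot2^j$. By Lemma 1, $O(1)$ nodes per chosen type suffice.

**The other tasks.** Restrict these to their mass outside the heads. For $a\ge0$, the mass in $[2^a,2^{a+1})$ of layer $j$ forms a pool of *volume* $2^{j+a}$. Its fractional size is at most four times its volume at any slot.

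We serve a nonempty pool with the cheapest type meeting $[2^{a-1},2^a)$. This type is suitable for all tasks with mass in the pool, and $2^a$ nodes of it cost at most twice the fractional cost of that stretch. It therefore suffices to map tasks to pools so that every pool has active size $O(\text{volume})$.

Let $P_u$ be a pool of largest volume in the support of $u$. Put $u$ in class $(i,k)$ if $\lceil\log\mathrm{size}(u)\rceil=i$ and $P_u$ has volume $2^{i+k}$. This class uses only pools with $j\ge i$ and $j+a\le i+k$. There are at most $(k+1)^2$ such pools, so at most $8(k+1)^22^k$ tasks of the class are active at once.

Move to $P_u$ the mass that $u$ has on pools of volume below $2^{i+k/2}$. For a pool of volume $V$, the value $k$ determines $i$. The pool therefore receives total size at most $\sum_k4(k+1)^22^{-k/2}V=O(V)$.

Now apply Lemma 3 to each class, with weights $\mathrm{size}(u)/2^i$. The error is $O((k+1)^22^i)$, and it arises only at pools of volume $2^{i+f}$ with $f\le k\le2f$. The total error at a pool of volume $V$ is
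$$\sum_{f\ge0}\ \sum_{k=f}^{2f}O\big((k+1)^22^{-f}V\big)=O(V).\qquad∎$$

### B. Large Heights

If all pairs have height above $1/2$, then after doubling $\alpha$ we have
$$\sum_{u\sim t}x(u,B)\le\alpha_B\qquad\forall B,t.\tag{5}$$
Call a fractional solution satisfying (5) a *unit solution*. We will run one task at a time on each node, so a type with at most $H$ active tasks needs $H$ nodes. Transfer preserves (5) whenever the task fits the receiving type.

We solve two special cases and then reduce the general case to them.

**Lemma 6.** *If the types form an antichain, a unit solution with $M=\sum_B\alpha_B$ can be rounded using $O(M\log^*m)$ nodes. If every task lasts one slot, $O(M)$ nodes suffice.*

*Proof.* Lay the types along $[0,M)$ by increasing first capacity, as half-open segments of lengths $\alpha_B$, and spread the mass uniformly. The types that $u$ fits form an interval $I_u$. By (5), its length is at least one.

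Let $\ell_0=1$, $\ell_1=25$ and $\ell_{r+1}=2^{\lceil\sqrt{\ell_r}\rceil}$ for $r\ge1$. Level $r$ consists of the tasks with $\ell_r\le|I_u|<\ell_{r+1}$. For a nonempty level, use the multiples of $\ell_r$ in $[0,M)$ as pools, each served by the type containing it. There are at most $2M/\ell_r$ pools. Move each piece of the mass of $u$ to the nearest pool in $I_u$. It travels at most $\ell_r$, so every pool has fractional load at most $2\ell_r$.

Divide the level according to $\lfloor\min I_u/\ell_{r+1}\rfloor$. Each part lives in a window of length $2\ell_{r+1}$, so Lemma 3 applies with $\omega=2\ell_{r+1}+1$. It gives load $O(\ell_r+\log^2\ell_{r+1})=O(\ell_r)$ per pool. Each pool lies in at most two windows, so the level uses $O(M)$ nodes.

If $M\le m^2$, there are $O(\log^*m)$ levels. If $M>m^2$, apply Lemma 3 directly to the types with $\omega=M$, which uses $13M+O(m\log^2M)=O(M)$ nodes.

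For single-slot tasks, use the integers as pools for all tasks. Fractional loads are at most two, and bipartite matching rounds each slot without loss. ∎

**Lemma 7.** *Suppose the types are the vertices of a rooted forest, and each task $u$ has a vertex $p(u)$. Suppose that $u$ fits every type on the path from $p(u)$ to its root, and has all its mass on that path. Then a unit solution can be rounded at cost at most $8\,\mathrm{cost}(\alpha)$.*

*Proof.* Replace each vertex $B$ by an edge of length $2\alpha_B$, hanging below the edge of its parent, and spread the mass uniformly. At any slot the mass has density at most $1/2$.

Mark the points whose depth lies in $\theta+\mathbb Z$, and let $Y_B$ count the marks on $B$. For uniform $\theta\in[0,1)$ we have $\mathbb E[Y_B]=2\alpha_B$. Trying the polynomially many distinct outcomes gives $\sum_BY_B\,\mathrm{cost}(B)\le2\,\mathrm{cost}(\alpha)$.

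Let $S$ be a set of vertices closed under taking ancestors. Call a point *served* if it lies at most one unit above a mark of $S$. The served points have length at most $Y(S)$, so they carry active mass at most $Y(S)/2$. If $p(u)\in S$, the whole path of $u$ except possibly its lowest unit is served, so at least half of the mass of $u$ is served. Hence, for every $t$,
$$|\{u\sim t:p(u)\in S\}|\le Y(S).\tag{6}$$

Start each task at $p(u)$, and process the vertices bottom-up. A vertex with $Y_B\ge1$ applies Lemma 2 to the tasks reaching it, with unit weights and $\tau=Y_B$. It places the chosen subset on at most $4Y_B$ nodes and passes the rest upward. A vertex with $Y_B=0$ passes everything.

Suppose a root passes a task $u$ that is active at $t$. Let $S$ contain each vertex $B$ such that $B$ and all its ancestors pass some task active at $t$. Every $B\in S$ keeps at least $Y_B$ tasks active at $t$. Each such task $u'$ was passed by all vertices below $B$ on its path, so $p(u')\in S$. Also $p(u)\in S$. This gives $Y(S)+1$ tasks, contradicting (6). ∎

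**Lemma 8.** *Any unit solution can be rounded at cost $O(\log^*m)\,\mathrm{cost}(\alpha)$. The cost is $O(\mathrm{cost}(\alpha))$ if every task lasts one slot.*

*Proof.* Round prices up to powers of four. For each $k$ between the smallest and largest exponent, let $A_k$ be the antichain of maximal capacity vectors among types of price at most $4^k$. We regard the $A_k$ as disjoint classes, and charge $4^k$ for each member of $A_k$. Transfer the mass of each type of price $4^k$ to a member of $A_k$ that dominates it.

**Moving to cheaper classes.** For $B\in A_k$ and $j<k$, we define at most two *neighbors* of $B$ in $A_j$. Among the members of $A_j$ whose first capacity exceeds that of $B$, take the one with the largest second capacity. The other neighbor is defined symmetrically. If $u$ fits both $B$ and a member of $A_j$ not dominated by $B$, then $u$ fits one of these neighbors.

While some pair $(u,B)$ has a neighbor that $u$ fits, move its mass there. There are at most $3^i$ sequences of moves from a given type that descend exactly $i$ classes. The fractional cost therefore grows by a factor of at most $\sum_i(3/4)^i=4$. Afterwards:

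(∗) For every pair $(u,B)$, the type $B$ dominates all members of cheaper classes that $u$ fits.

Let $A_{k(u)}$ be the cheapest class containing a type that $u$ fits, and fix such a type $p(u)$. Tasks with at least half their mass in $A_{k(u)}$ are handled by restriction and Lemma 6, class by class. Restrict every other task to the classes above $k(u)$.

**Building a forest.** Sort each class by first capacity. For $q\in A_{k-1}$, the members of $A_k$ dominating $q$ form a nonempty interval $I(q)$. Both ends of $I(q)$ are nondecreasing in $q$.

Repeatedly take the first $q$ without a parent, and call it a *seed*. Make the right end of $I(q)$ the parent of every parentless $q'$ whose interval contains it. This divides $A_{k-1}$ into consecutive blocks, whose seeds have disjoint intervals. The intervals of block $i$ start no earlier than that of seed $i$, and end before that of seed $i+2$ begins. Consequently, the members of $A_{k-1}$ dominated by a given $B\in A_k$ have at most two distinct parents.

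Take a pair $(u,B)$ with $B\in A_k$, and let $q$ be the member of $A_{k-1}$ on the root path of $p(u)$. Task $u$ fits every type on this path, so $B$ dominates $q$ by (∗). Transfer the mass to the parent of $q$. Each $B$ sends mass to at most two types, so the cost at most doubles. Lemma 7 now applies. ∎

**Theorem 9.** *For $D\le2$, each of the following can be computed in expected polynomial time:*

*(a) a solution of cost $O(\log^*m)\cdot\mathrm{opt}$;*

*(b) for $0<\epsilon\le1$, a solution of cost $O(\mathrm{opt}/\epsilon)$ that exceeds capacities by a factor of at most $1+\epsilon$;*

*(c) if every task lasts one slot, a solution of cost $O(\mathrm{opt})$.*

*Proof.* If $D=1$, duplicate the resource. Solve the linear program. For (a) and (c), color each pair by whether its height exceeds $1/2$. Apply Lemma 5 with $\epsilon=1$ to the small heights and Lemma 8 to the large ones. For (b), multiply all capacities by $1+\epsilon$ and apply Lemma 5 to the same fractional solution. ∎

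## V. Algorithm for Three or More Resources

Let $D=3$, and suppose the types form an antichain. Rank them in each dimension by capacity, breaking ties arbitrarily. An *orthant* is the set of types whose three ranks are at least given thresholds. Every singleton is an orthant, and so is
$$Q(u,B)=\{B':h(u|B')\le h(u|B)\}.$$

For $B\ne B'$, let $\mathrm{cone}(B,B')$ be the set of types ranked strictly above the lower of $B,B'$ in each dimension. This is an orthant containing neither $B$ nor $B'$. It lies inside every orthant that contains both. We use two known results.

**Fact A (Schnyder [11]).** For any set $S$ of these types, the graph joining $B,B'\in S$ when $\mathrm{cone}(B,B')\cap S=\emptyset$ is planar. It therefore has at most $3|S|$ edges.

**Fact B (nets [12], [13]).** There is a constant $c\ge1$ with the following property. Given nonnegative weights of total $W$ on the types and $s>0$, we can find in expected polynomial time at most $cW/s$ types that meet every orthant of weight at least $s$. We call them an *$s$-net*.

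Fact B is the linear-size $\epsilon$-net theorem for halfspaces in $\mathbb R^3$. It applies because integer ranks satisfy $r_d\ge z_d$ for all $d$ exactly when $\sum_d4^{z_d}4^{-r_d}\le3$.

The next lemma uses the sampling argument of Clarkson and Shor [14].

**Lemma 10.** *Let $\mu$ be nonnegative weights on the types, let $C\ge1$, and put $\bar\mu=\min(\mu,C)$. The sum of $\bar\mu_B\bar\mu_{B'}$ over unordered $B\ne B'$ with $\mu(\mathrm{cone}(B,B'))\le C$ is at most $12C\mu(\mathcal B)$.*

*Proof.* Include each $B$ in $S$ independently with probability $\bar\mu_B/(2C)$. Any such $B,B'$ form an edge of the graph in Fact A with probability at least $\bar\mu_B\bar\mu_{B'}/(8C^2)$. The expected number of edges is at most $3\mu(\mathcal B)/(2C)$. ∎

**Lemma 11.** *For $D=3$, any fractional solution with $M=\sum_B\alpha_B$ can be rounded using $O(M(\log\log m)^2)$ nodes.*

*Proof.* By transfer, assume that the types form an antichain. Put $C=4c$, $J=\lceil2\log\log m\rceil$ and $\kappa=2(J+1)$.

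Let $N_0$ be a $\frac12$-net for $\alpha$. Given $N_j$, define $\mu_j=2^{-j}\alpha+\mathbf 1_{N_j}$, and let $N_{j+1}$ be a $C$-net for $\mu_j$. Then $|N_{j+1}|\le(2^{-j}M+|N_j|)/4$, so by induction $|N_j|\le2cM/2^j$.

For $p\in N_j$, let $W_j(p)$ consist of $p$ and all $B\ne p$ with $\alpha_B\le C2^j$ and $\mu_j(\mathrm{cone}(B,p))\le C$. For such $B$, the truncated weights satisfy $\bar\mu_j(B)\ge2^{-j}\alpha_B$ and $\bar\mu_j(p)\ge1$. Lemma 10 gives
$$\sum_{p\in N_j}\alpha(W_j(p))=O(M).\tag{7}$$

The *level* of a pair $(u,B)$ is the largest $j\le J$ such that $Q(u,B)$ meets $N_j$. For fixed $u$, the sets $Q(u,B)$ are nested. The pairs of $u$ without a level therefore lie in one orthant that misses $N_0$. By (2), their mass is below $1/2$. Assign each task to a level on which it has mass at least $1/\kappa$.

**Levels $j<J$.** Take the smallest set $Q(u,B)$ among the level-$j$ pairs of $u$, and map $u$ to a type $p\in N_j$ in that set. Consider any level-$j$ pair $(u,B)$. Then $h(u|p)\le h(u|B)$. Moreover, $Q(u,B)$ contains $B$ and $p$ and misses $N_{j+1}$, so $\mu_j(Q(u,B))<C$. Hence $B\in W_j(p)$.

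By (3), the active height on $p$ is at most $\kappa\,\alpha(W_j(p))$. By (7) and Lemma 1, this level uses $O(\kappa M)$ nodes.

**Level $J$.** Consider a level-$J$ pair $(u,B)$. If $B\in N_J$, set $p=B$. Otherwise choose $p\in Q(u,B)\cap N_J$ minimizing $|\mathrm{cone}(B,p)|$. This cone misses $N_J$, since a net point inside it would give a smaller cone. Both the cone and $\{B\}$ thus have $\mu_{J-1}$-weight below $C$. It follows that $B\in W_J(p)$.

Transfer the mass to $p$. By restriction and (7), we obtain a fractional solution on $N_J$ of total value $O(\kappa M)$. Lemma 4 rounds it with $O(\kappa M+|N_J|\log^2m)=O(\kappa M)$ nodes.

The $J+1$ levels together use $O(\kappa^2M)$ nodes. ∎

**Theorem 12.** *For every fixed $D\ge3$, a solution of cost $O((\log m)^{2D-5}(\log\log m)^2)\cdot\mathrm{opt}$ can be computed in expected polynomial time.*

*Proof.* We prove the bound relative to the cost $z$ of any fractional solution.

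Let $D=3$. Delete the types with $\alpha_B<1/(2m)$. By (2), every task keeps half its mass, and every remaining type costs at most $2mz$. Give one color to the types of price at most $z/m^2$, and color the rest by $\lfloor\log\mathrm{cost}(B)\rfloor$. There are $O(\log m)$ colors, so restriction gives total fractional cost $O(z\log m)$.

Apply Lemma 4 to the cheap color. Its extra cost is $O(m\log^2m\cdot z/m^2)=O(z)$. In every other color the prices agree within a factor of two, and we apply Lemma 11.

For $D>3$, color each pair by whether
$$\frac{\mathrm{dem}(u,D)}{\mathrm{cap}(B,D)}\le\frac{\mathrm{dem}(u,D-1)}{\mathrm{cap}(B,D-1)}.$$
By symmetry, consider the color for which this holds. Sort the types by decreasing $\mathrm{cap}(B,D)/\mathrm{cap}(B,D-1)$. Those satisfying the inequality for $u$ form a prefix, which is a union of $O(\log m)$ dyadic blocks. Restrict $u$ to its heaviest block.

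Each block is now an instance in which resource $D$ is redundant. Each type lies in $O(\log m)$ blocks, so the total fractional cost is $O(z\log^2m)$. Induction on $D$ completes the proof. ∎

## VI. Hardness for Three Resources

We reduce from label cover, using the list-decoding approach familiar from set cover [15]. In the reduction, a label is encoded by a sparse set of nodes in a tree. Given a cheap cluster for an unsatisfiable formula, we construct a workload that is concentrated wherever the cluster has nodes and spread out everywhere else.

**Fact C (PCP theorem and parallel repetition [16], [17]; see [15]).** Given a 3SAT formula of size $N$ and $\gamma\in(0,1/2]$, one can construct in time $N^{O(\log(1/\gamma))}$ a biregular bipartite graph $(V,W,E)$ with maps $\phi_{vw}:\Sigma\to\Sigma'$ on its edges. The degrees and alphabet sizes are at most $\gamma^{-O(1)}$. Labels $\sigma\in\Sigma$ for $v$ and $b\in\Sigma'$ for $w$ satisfy the edge $vw$ if $\phi_{vw}(\sigma)=b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a $\gamma$ fraction of the edges.

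### A. Construction

**Parameters.** Let the integer $K\ge2$ be the desired gap. Let $L$ be the power of two in $[1000K,2000K)$, and put
$$\delta=\frac1{100K},\qquad r=4\lceil4L\ln(1/\delta)\rceil,\qquad Z=10r^2.$$
Apply Fact C with $\gamma=\delta^2/(64L)$, and let $k$ be the degree of the vertices in $W$.

Embed $\Sigma$ in a vector space over $\mathbb F_L$ of size at most $L|\Sigma|$. Let $\mathcal H$ be the set of affine maps from this space to $\mathbb F_L$. The values of a random map at distinct labels are uniform and pairwise independent. Put
$$\Gamma=Zk|\Sigma|/\delta^2,\qquad\Delta=50rZ\Gamma|\mathcal H|,\qquad F=Z\Gamma^r,\qquad R=|V|r/L.$$
Both $\Gamma$ and $\Delta$ are $K^{O(1)}$.

**Node-types.** For each $v\in V$, take a complete $\Delta$-ary tree of depth $r$. Attach maps of $\mathcal H$ to the children of each internal vertex, using every map equally often. A label $\sigma$ *selects* a non-root vertex if the map at that vertex vanishes at $\sigma$. Each label selects exactly a $1/L$ fraction of every depth from $1$ to $r$.

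Tasks will be located at leaves. There are two kinds of node-type:

- Each vertex at depth $j\ge1$ is a type of price $\Delta^{-j}$. A node of this type holds $\Gamma^{r-j}$ tasks from the leaves of its subtree.
- One *overflow* type has price $R$. A node of this type holds $4\delta kF$ tasks from any leaves.

Three resources express these rules. Number all leaves $1,\dots,n_0$ so that every subtree is a range. Let $\Omega\ge3$ be an integer at least as large as the number of tasks any node holds. A task at leaf $i$ has demand
$$\big(1,\ \Omega^{2i},\ \Omega^{2(n_0-i)}\big).$$
A type holding $s$ tasks from the range $[i_1,i_2]$ has capacity
$$\big(s,\ \Omega^{2i_2+1},\ \Omega^{2(n_0-i_1)+1}\big).$$
Even with doubled capacities, such a node accepts only tasks from its range, and at most $2s$ of them.

**Timeslots.** A *workload* for $w\in W$ is a multiset of leaves from the trees of its $k$ neighbors, with at most $F$ from each tree. Labels $(\sigma_v)$ for these neighbors are *consistent* if all the values $\phi_{vw}(\sigma_v)$ are equal.

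A workload is *safe* if, for every consistent choice of labels, it can be placed on one overflow node together with one node for each vertex selected by $\sigma_v$ in tree $v$. For each choice of labels, this is a flow computation. The instance has one timeslot for each $w$ and each safe workload for $w$. The tasks of that workload are active only in that slot.

Since $\Delta^r=2^{O(K\log^2K)}$, we have
$$m\le N^{O(\log K)}\,2^{O(K\log^2K)}.\tag{8}$$
Each $w$ has at most $(F+1)^{k\Delta^r}$ workloads. The construction therefore takes time
$$N^{O(\log K)}\cdot2^{2^{O(K\log^2K)}}.\tag{9}$$

### B. Analysis

If the formula is satisfiable, buy the vertices selected by a satisfying labeling, and one overflow node. This serves every safe workload and costs $2R$.

Now suppose the formula is unsatisfiable, and fix a cluster of cost at most $2KR$. We show that it fails at some timeslot, even with doubled capacities.

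A vertex is *bought* if the cluster has a node of its type. An internal vertex is *crowded* if more than half its children are bought. A root-to-leaf path is *light* if the cluster has at most $r$ nodes on it and at most $r/2$ of its vertices are crowded.

Let $c_v$ be the amount spent in tree $v$. A uniformly random path in this tree has $c_v$ nodes in expectation, and hence at most $2c_v$ crowded vertices in expectation. By Markov's inequality,
$$\Pr[\text{the path is not light}]\le5c_v/r.\tag{10}$$

A path *escapes* $\sigma$ if it is light and every vertex on it selected by $\sigma$ is bought. Let $\Lambda_v$ be the set of labels that a random path in tree $v$ escapes with probability above $2\delta$.

**Lemma 13.** $|\Lambda_v|\le32L/\delta$.

*Proof.* Call $\sigma$ *exceptional* at an uncrowded internal vertex if it selects less than a $1/(2L)$ fraction of the unbought children. Let $X$ be the set of labels exceptional at this vertex.

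The number of labels of $X$ that select a random child has mean $\mu=|X|/L$. By pairwise independence, its variance is at most $\mu$. The child is unbought with probability at least $1/2$, and conditioned on this event the mean is at most $\mu/2$. The variance is thus at least $\mu^2/8$. Hence $|X|\le8L$.

From an uncrowded vertex where $\sigma$ is not exceptional, a random step reaches a selected, unbought child with probability at least $1/(4L)$. The probability that a path takes at least $r/4$ such steps and misses every time is at most $(1-1/(4L))^{r/4}\le\delta$.

A light path has at least $r/2$ uncrowded internal vertices. So for $\sigma\in\Lambda_v$, with probability above $\delta$, the label $\sigma$ is exceptional at $r/4$ or more vertices of the path. Summing over labels gives $|\Lambda_v|\,\delta r/4\le8Lr$. ∎

**Lemma 14.** *Some safe workload cannot be placed on the cluster, even with doubled capacities.*

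*Proof.* **Choosing $w$.** Call $w$ *decodable* if, for some $b\in\Sigma'$, at least $\delta k$ neighbors $v$ have a label in $\Lambda_v$ that maps to $b$. Label each decodable $w$ by such a $b$, and each $v$ by a random member of $\Lambda_v$ if there is one. If at least half of $W$ were decodable, Lemma 13 would give an expected fraction $\delta^2/(64L)=\gamma$ of satisfied edges or more. Hence fewer than half are decodable.

The average of $c_v$ is at most $2Kr/L$. By biregularity, at most half of $W$ have a neighbor average above $4Kr/L$. Fix a $w$ that is not decodable and has neighbor average at most $4Kr/L$.

**A random workload.** In each of the $k$ neighboring trees, send $F$ tasks down from the root in *bundles*. At depth $j$, a *thin* bundle has $\Gamma^{r-j}$ tasks and a *fat* bundle has $Z\Gamma^{r-j}$ tasks. Start with one fat bundle at the root.

To move a bundle from depth $j-1$ to depth $j$, cut it into packets of $Z\Gamma^{r-j}$ tasks. Each packet independently picks a uniform child.

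- If the child is bought, the packet becomes a fat bundle there.
- Otherwise, the packet splits into $Z$ thin bundles, and each goes to an independent uniform unbought child.

A given task reaches each child with probability $1/\Delta$, so its path is uniform. By (10), the expected fraction of tasks on paths that are not light is at most $20K/L\le1/50$.

A task *collides* if its bundle ever shares a vertex with another bundle. At its first collision, both bundles come from the same parent bundle. That bundle consists of at most $Z\Gamma$ parts, each the size of a thin bundle at the new depth. Any other part ends in a different bundle at the task's child with probability at most $1/\Delta$, whether or not it is in the task's packet. The collision probability is therefore at most $rZ\Gamma/\Delta\le1/50$.

Delete the tasks that collide or whose paths are not light. With probability at least $21/25$, at most a quarter of the tasks are deleted.

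For a neighbor $v$ and a label $\sigma$, consider the fraction of the $F$ tasks whose paths escape $\sigma$. It is an average of $\Gamma$ independent $[0,1]$ variables, one for each packet leaving the root. By Chebyshev's inequality, the probability that any of these fractions exceeds its mean by $\delta$ is at most $k|\Sigma|/(4\delta^2\Gamma)\le1/4$.

We can therefore fix an outcome in which at least $\frac34kF$ tasks remain and, for every $v$ and $\sigma\notin\Lambda_v$, at most $3\delta F$ tasks of tree $v$ escape $\sigma$.

**The workload is safe.** Let $(\sigma_v)$ be consistent. Since $w$ is not decodable, fewer than $\delta k$ neighbors have $\sigma_v\in\Lambda_v$. Thus at most $4\delta kF$ tasks escape the labels of their trees. Put them on the overflow node.

Every other remaining task has a selected, unbought vertex on its path. Place it there. Since the task does not collide, that vertex was visited by exactly one bundle. The bundle is thin, so one node holds all its tasks.

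**The cluster fails.** The cluster has at most $2K$ overflow nodes. With doubled capacities, they hold at most $16K\delta kF=0.16\,kF$ tasks.

Consider a bought vertex at depth $j$ on the path of a remaining task. The path is light, so the vertex has at most $r$ nodes, which hold at most $2r\Gamma^{r-j}$ tasks. The vertex was visited by a fat bundle, and there are at most $kF/(Z\Gamma^{r-j})$ fat bundles at depth $j$. Over all $r$ depths, the bought vertices hold at most $2r^2kF/Z=0.2\,kF$ tasks.

The total, $0.36\,kF$, is less than the $0.75\,kF$ tasks that remain. ∎

**Theorem 15.** *For every fixed $D\ge3$:*

*(a) TL-Rightsizing is NP-hard to approximate within any constant.*

*(b) Under ETH, no polynomial time algorithm has ratio $o(\log m/(\log\log m)^4)$.*

*Both statements hold even if every task lasts one slot and the algorithm may double all capacities.*

*Proof.* Additional resources can be given zero demand, so let $D=3$. If the formula is satisfiable, then $\mathrm{opt}\le2R$. Otherwise, by Lemma 14, every solution costs more than $2KR$, even with doubled capacities. For constant $K$, the time (9) is polynomial. This proves (a).

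For (b), take $K=\lfloor\log N/(\log\log N)^3\rfloor$. By (8), $\log m=O(\log N\log\log N)$, so $\log m/(\log\log m)^4=O(K)$. By (9), the instance is built in time $2^{N^{o(1)}}$. An algorithm with the stated ratio would decide 3SAT in time $2^{N^{o(1)}}$, contradicting ETH. ∎

The reduction is deterministic. The same conclusions therefore hold for randomized algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and randomized ETH respectively.

## VII. Conclusions

The approximability of TL-Rightsizing changes sharply between two and three resources. Two resources admit the ratio $O(\log^*m)$, and a constant ratio under any fixed capacity slack. For three resources, under randomized ETH, the best ratio as a function of $m$ is $\log m$ up to powers of $\log\log m$.

We have not proved a constant ratio for two resources with exact capacities and arbitrary spans. Lemma 6 is the only step that loses more than a constant. Our hard instances use exponentially large capacities, and those for Theorem 15(b) have very long timelines. The best ratio as a function of $n$ remains open, as does the correct power of $\log m$ for $D\ge4$.
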